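# The Exact Cost of an Unknown Effect Size in Multistage Discovery of Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Summary.** Sample size formulae for high-throughput screening require the effect size to be named in advance. We determine how weak a sparse signal can be discovered when it is not, and replicates may be allocated adaptively over any number of stages. There are $n$ compounds, the null distribution is known, a proportion $n^{-\beta}$ share an unknown effect, and the budget is $N\ge n$ replicates. Let $\mu_n$ be the signal strength under equal allocation. Consider positive normal shifts along a smooth curve $\mu_n^2=r(\beta)n^{\beta-1}\log n$, with $\beta$ in a compact interval $I\subset(0,1)$. One design discovers a signal with limiting probability at least $1-e^{-q}$ at every point of the curve if $q\int_I d\beta/r(\beta)<\sqrt{2\pi e}$, and none does if the inequality is reversed. The constant is approached by testing each compound for as long as its cumulative $z$-score exceeds 1, followed by a confirmation phase. We also obtain the exact constant for an effect of unknown direction in any exponential family of fixed dimension. The results rest on a sharp inequality for stopping times of Brownian motion.

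*Keywords:* adaptive design, discovery boundary, distilled sensing, phase transition, square-root boundary

## 1. Introduction

A high-throughput screen must divide its replicates between many compounds measured lightly and a few measured heavily. Rare strong effects call for the first choice, and common weak effects for the second. The investigator usually does not know which case applies.

Cai and Sun (2017) introduced the *discovery boundary*, the signal strength at which it becomes possible to select a non-empty subset consisting essentially of signals. Suppose a proportion $\epsilon_n=n^{-\beta}$ of $n$ unit-variance $z$-scores have mean $\mu_n$. Their boundary is then
$$\mu_n^2=2(1-\sqrt{1-\beta})^2\log n. \tag{1.1}$$
It is attained by selecting the largest observation, which requires no knowledge of $\beta$ or $\mu_n$. They convert such boundaries into stagewise sample sizes for a prespecified effect. They leave open the optimization of a fixed budget over a diverging number of stages, and the extension to non-Gaussian models.

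Adaptive allocation is known to improve greatly on (1.1). Distilled sensing (Haupt et al., 2011) repeatedly discards units with a negative observation, and recovers most signals as soon as $\mu_n\to\infty$. Castro (2014) showed that reliable detection by any adaptive design requires $n\epsilon_n\mu_n^2\to\infty$. He came within a factor $\log\log\log n$ of this bound with a design that knows the sparsity. The search for one atypical population with a known alternative was studied by Lai et al. (2011), Malloy et al. (2013) and Chandrasekaran and Karp (2014). With an effect $\Delta$ per replicate, its cost is of order $H=1/(\epsilon\Delta^2)$. Malloy and Nowak (2014) and Xing and Fellouris (2022) treat the different problem of recovering all signals.

The closest work is Jamieson et al. (2016). For Bernoulli observations with all parameters unknown, they gave a search whose cost exceeds $H$ by logarithmic factors. A logarithmic price for adaptation is known, up to constants, in fixed-budget best-arm identification (Carpentier and Locatelli, 2016). For discovery we know of no earlier lower bound showing that a logarithm is needed, and of no sharp constant.

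This article determines how far (1.1) can be lowered by a design that knows only an interval containing $\beta$. The squared signal strength can be reduced by a factor of the order of the number of signals, and no further. The factor $\log n$ remains. Moreover, there is no longer a single best boundary: the attainable boundaries are described by one integral constraint, whose constant we find. The lower bound allows arbitrarily many stages and arbitrary pooling of information across compounds. The matching design uses whole replicates and $O\{(\log\log n)^2\}$ stages.

The analysis also identifies the right cutoff for retaining a compound in this problem. Distilled sensing uses 0, and the screening practice described by Cai and Sun uses 3. Here the cutoff for the cumulative $z$-score is 1. For a $d$-dimensional readout, a compound is retained while its chi-squared statistic exceeds $d$.

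Section 2 formulates the problem and gives the Brownian inequality. Section 3 gives the lower bound, the procedure and the phase transition. Section 4 discusses limitations. The theorems are proved in Section 5 and the lemmas in Section 6.

## 2. Multistage Discovery: Framework and a Conservation Law

### 2.1. Problem formulation

Let $F_0$ be a known distribution on $\mathbb R^d$ with mean zero, identity covariance and a moment generating function that is finite near the origin. The dimension $d$ is fixed. Define
$$F_\Delta(dx)=\exp\{\Delta\cdot x-K(\Delta)\}F_0(dx).$$
Let $\theta_1,\dots,\theta_n$ be independent Bernoulli($\epsilon_n$) variables. Given these, all replicates are independent, and those of compound $i$ have distribution $F_{\theta_i\Delta}$. The model includes normal shifts and standardized Bernoulli or Poisson readouts. It also includes $N(\mu,\sigma^2)$ replicates against $N(0,1)$, with $d=2$ and readout $(X,(X^2-1)/\sqrt2)$.

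A *design* takes at most $N$ replicates in total, where $N=N_n\ge n$. Each compound to be measured may be chosen using all earlier observations and independent randomization. The design finally selects a subset $\mathcal S$. A *discovery* is the event
$$\mathcal D=\{\mathcal S\ne\emptyset,\ \theta_i=1\text{ for all }i\in\mathcal S\}.$$

Write $\Delta=\rho v$ with $\rho>0$ and $v\in V$. We consider two settings, each with a score function $\psi$ and a constant $c$.

**(A) Known sign.** Here $d=1$, $V=\{1\}$, $\psi(x)=x$ and $c=\sqrt{2\pi e}$.

**(B) Unknown direction.** Here $V$ is the unit sphere of $\mathbb R^d$, $\psi(x)=|x|$ and
$$c=c_d=\tfrac12\,\Gamma(d/2)\,(2e/d)^{d/2}.$$

In particular $c_1=\sqrt{2\pi e}/2$ and $c_2=e/2$, and $c_d\sim\sqrt{\pi/d}$ for large $d$. We write $dv$ for the uniform probability measure on $V$.

Equal allocation gives the signal strength $\mu_n=(N/n)^{1/2}|\Delta|$. We use the calibration
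$$\epsilon_n=n^{-\beta},\qquad \mu_n^2=r\,n^{\beta-1}\log n,\qquad\text{that is,}\qquad \epsilon_nN|\Delta|^2=r\log n. \tag{2.1}$$
For fixed $\beta<1$ and $r$, this forces $\Delta\to0$.

### 2.2. A conservation law for a single compound

For small effects, the cumulative readout of a compound behaves like a $d$-dimensional Brownian motion $X_t$ with drift $\Delta$. Denote its law by $P_\Delta$, and put
$$Z_t=X_t/\sqrt t,\qquad L_t(\Delta)=\exp(\Delta\cdot X_t-t|\Delta|^2/2).$$
A screening rule is a possibly randomized stopping time $\tau$ at which the compound is discarded. Since most compounds are null, its cost is $E_0\tau$. Its yield is $P_\Delta(\tau=\infty)$, the chance that a signal is never discarded.

When $E_0\tau<\infty$, Jensen's inequality gives $P_\Delta(\tau<\infty)=E_0L_\tau\ge\exp(-|\Delta|^2E_0\tau/2)$. Hence the *efficiency*
$$e_\tau(\rho)=\frac{\int_VP_{\rho v}(\tau=\infty)\,dv}{\rho^2E_0\tau/2}$$
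is at most 1. The first theorem limits the total efficiency over all effect sizes. For $T>1$ define
$$g_T(t)=\sqrt d\,\max(\sqrt t,\ t/\sqrt T),\qquad \tau_T=\inf\{t\ge1:\psi(X_t)\le g_T(t)\}. \tag{2.2}$$

**THEOREM 1.** *Consider setting (A) or (B).*

*(i) Every stopping time with $0<E_0\tau<\infty$ satisfies*
$$\int_0^\infty e_\tau(\rho)\,\frac{d\rho}{\rho}\le c. \tag{2.3}$$

*(ii) The constant is sharp. The rule $\tau_T$ has finite null expectation, and its integral in (2.3) tends to $c$ as $T\to\infty$.*

REMARK 1. Between times 1 and $T$, the rule $\tau_T$ retains a compound while $Z_t>1$ in setting (A), or while $|Z_t|^2>d$ in setting (B). This cutoff is forced in the following sense. By (5.3) below, any sequence of rules approaching equality in (2.3) spends a vanishing fraction of its null cost at $|Z_t|^2\le d$. It also satisfies $E_0(\tau;|Z_\tau|^2>d+\eta)=o(E_0\tau)$ for every $\eta>0$.

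REMARK 2. It is not optimal to share the budget among sequential probability ratio tests tuned to different effects. In setting (A) such a test discards when $X_t\le at-x$, for some $a,x>0$. Its cost is $x/a$ and its yield is $1-\exp\{-2x(\rho-a)_+\}$. Its efficiency is therefore at most $4a(\rho-a)_+/\rho^2$, with equality in the limit $x\to0$. This function equals 1 at $\rho=2a$, but its integral in (2.3) is only 2. The same bound holds for every mixture of such tests, whereas $\sqrt{2\pi e}\approx4.13$.

Square-root boundaries and their critical constants go back to Breiman (1967) and Shepp (1967). We prove (2.3) with a special function solving a free-boundary problem, an approach used by Davis (1976) for sharp martingale inequalities. We combine it with mixtures of likelihood ratios, as in Robbins and Siegmund (1970).

## 3. Design without a Prespecified Effect: Phase Transition and Sample Size

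### 3.1. A lower bound for all designs

A design can use some compounds to learn how to screen others, so Theorem 1 does not apply to it directly. The next theorem shows that the constant is nevertheless unchanged.

**THEOREM 2.** *Consider the model of Section 2.1 in setting (A) or (B). Let $I\subset(0,1)$ be a compact interval. Let $r(\cdot)>0$ be continuously differentiable and $q(\cdot)\ge0$ continuous on $I$. Suppose one sequence of designs satisfies*
$$\liminf_{n\to\infty}P(\mathcal D)\ge1-e^{-q(\beta)} \tag{3.1}$$
*under (2.1) with $r=r(\beta)$, for every $\beta\in I$ and $v\in V$. Then*
$$\int_I\frac{q(\beta)}{r(\beta)}\,d\beta\le c.$$
*The same conclusion holds if $\mathcal D$ is replaced by rejection of the global null $\epsilon_n=0$ by a test whose level tends to zero.*

### 3.2. A procedure approaching the bound

Fix $T>1$ and put $m_T=E_0\tau_T$. Let $w$ be a continuous probability density with compact support in $(0,1)$. It specifies how the budget is shared among sparsity levels. Put $h=1/\log\log n$, and let $J$ be the least integer with $(1+h)^J\ge T\log^2n$.

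**PROCEDURE 1.**

1. *Independently for each compound, draw an index $\beta'$ from the sub-probability density*
$$\lambda_n(\beta')=(1-T^{-1})\,m_T^{-1}\,w(\beta')\,n^{\beta'-1},$$
*and set $u=Nn^{-\beta'}$. With the remaining probability, leave the compound untested.*
2. *At stage $j=0,\dots,J$, bring the number of replicates of each retained compound up to $k_j=\lceil u(1+h)^j\rceil$. Let $S_{k_j}$ be their sum. Discard the compound if*
$$\psi\big(S_{k_j}/\sqrt{k_j}\big)\le\big[d\max\{1,\ k_j/(Tu)\}\big]^{1/2}.$$
3. *Select the compounds that pass every stage. If a stage would exceed the budget, halt before it and select nothing.*

For large $n$, the total mass of $\lambda_n$ is below 1. The number of stages is $O\{(\log\log n)^2\}$. Define
$$c(T)=(1-T^{-1})\int_0^\infty e_{\tau_T}(\rho)\,\frac{d\rho}\rho,$$
which tends to $c$ as $T\to\infty$ by Theorem 1.

**THEOREM 3.** *Consider the model of Section 2.1 in setting (A) or (B). Let $\epsilon_n=n^{-\beta}$ with $w(\beta)>0$. Suppose $\Delta_n\to0$ has direction in $V$ and $\epsilon_nN|\Delta_n|^2/\log n\to r\in(0,\infty]$. Then the expected number of false positives of Procedure 1 tends to zero, and*
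$$\liminf_{n\to\infty}P(\mathcal D)\ge1-\exp\{-c(T)\,r\,w(\beta)\}.$$

### 3.3. The attainable discovery boundaries

**COROLLARY 1.** *Let $I$, $r(\cdot)$ and $q(\cdot)$ be as in Theorem 2.*

*(i) If $\int_Iq/r<c$, then Procedure 1, with suitable $w$ and $T$, satisfies (3.1) for all $\beta\in I$ and $v\in V$.*

*(ii) If $\int_Iq/r>c$, then no sequence of designs does so.*

For (i), choose $T$ with $c(T)>\int_Iq/r$, and then $w$ with $w\ge q/\{c(T)r\}$ on $I$. Part (ii) is Theorem 2.

Take $r$ constant and let $|I|>0$ be the length of $I$. The supremum of the limiting discovery probabilities that can be guaranteed throughout $I$ is then exactly
$$1-\exp(-cr/|I|). \tag{3.2}$$
This can be read as a sample size formula. In the regime (2.1), suppose that all alternatives with $\epsilon|\Delta|^2=1/H$ and $\epsilon_{\min}\le\epsilon\le\epsilon_{\max}$ are to be discovered with probability $1-\alpha$. The critical budget is
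$$N\sim\frac1c\,H\,\log\frac{\epsilon_{\max}}{\epsilon_{\min}}\,\log\frac1\alpha. \tag{3.3}$$

REMARK 3. When $N=n$, a design cannot exhaust the library, so the problem is that of searching an unlimited supply of compounds. Formula (3.3) is then of order $H\log H$. Thus one logarithmic factor in the search problem of Jamieson et al. (2016) is unavoidable, even when the null distribution is known.

## 4. Discussion

With equal allocation, one data set serves every sparsity level. With adaptive allocation, different sparsity levels need different depths of sampling and compete for the budget. Theorem 1 measures exactly how much of this effort can be shared.

The results concern a known null and an effect common to all signals. In the heteroscedastic example, the calibration requires $\sigma\to1$ as well as $\mu\to0$. The results are asymptotic, and Procedure 1 measures some compounds a number of times that is polynomial in $n$. A limit on the supply of each compound would define a different problem.

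Our lower bound is for the event $\mathcal D$. Cai and Sun (2017) instead ask for a non-empty subset together with a vanishing ratio of expected false positives to expected selections. Procedure 1 has a vanishing ratio under the conditions of Theorem 3, but we claim no lower bound under that criterion alone. We also leave open the optimal number of further discoveries once the first has revealed the effect size.

## 5. Proofs of Main Theorems

The letter $C$ denotes a constant that may change from line to line. Define a measure on effects $\Delta=\rho v$ by $\nu(d\Delta)=2\rho^{-3}d\rho\,dv$. Inequality (2.3) then reads
$$\int P_\Delta(\tau=\infty)\,\nu(d\Delta)\le cE_0\tau.$$
The measure satisfies $\int\phi(\sqrt t\,\Delta)\,\nu(d\Delta)=t\int\phi\,d\nu$ for $\phi\ge0$.

Let $\omega(s)=0$ for $s\le\sqrt d$. For $s>\sqrt d$ let
$$\omega(s)=2(s^2-d)\int_{\sqrt d}^{s}\frac{(d/e)^{d/2}-y^de^{-y^2/2}}{y^{d-1}e^{-y^2/2}\,(y^2-d)^2}\,dy. \tag{5.1}$$
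The numerator has a double zero at $\sqrt d$ and is positive beyond it. So $\omega$ is finite and positive on $(\sqrt d,\infty)$. Put $W_t=t\,\omega(|Z_t|)$ and $W_0=0$.

### 5.1. Proof of Theorem 1

We use two lemmas.

**LEMMA 1.** *Under $P_0$, the process $W_t-\int_0^t1\{|Z_y|^2>d\}\,dy$, $t>0$, is a martingale with mean zero. For every bounded stopping time $\tau$,*
$$E_0W_\tau\le E_0\int_0^\tau1\{|Z_t|^2>d\}\,dt.$$

**LEMMA 2.** *As $\psi(z)\to\infty$,*
$$\int_{|\Delta-z|\le|z|/4}e^{\Delta\cdot z-|\Delta|^2/2}\,\nu(d\Delta)\sim c\,\omega(|z|).$$
*As $A\to\infty$, uniformly in $t$ and $X_t$,*
$$\int L_t(\Delta)1\{L_t(\Delta)>A\}\,\nu(d\Delta)\le\{c+o(1)\}W_t. \tag{5.2}$$

*Proof of part (i).* For $\Delta\neq0$ we have $L_t(\Delta)\to\infty$ almost surely under $P_\Delta$. Hence, for every $A$,
$$P_\Delta(\tau=\infty)=\lim_{t\to\infty}E_0\{L_t(\Delta);\ \tau>t,\ L_t(\Delta)>A\}.$$
Apply Fatou's lemma and (5.2), and then let $A\to\infty$. This bounds $\int P_\Delta(\tau=\infty)\,d\nu$ by $c\liminf_tE_0(W_t;\tau>t)$. Lemma 1 applied to $\tau\wedge t$ now gives
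$$\int P_\Delta(\tau=\infty)\,\nu(d\Delta)\le c\Big[E_0\int_0^\tau1\{|Z_t|^2>d\}\,dt-E_0W_\tau\Big]\le cE_0\tau. \tag{5.3}$$

*Proof of part (ii).* Let $\tau_\infty=\inf\{t\ge1:\psi(Z_t)\le\sqrt d\}$ and $B_t=\{\tau_\infty>t\}$. Put
$$a_T=E_0(\tau_\infty\wedge T)=E_0(\tau_T\wedge T).$$

We first estimate the cost. Optional stopping of the martingale $|X_t|^2-td$ on $B_1$ gives
$$E_0(|X_t|^2-td;B_t)=E_0(|X_1|^2-d;B_1)>0,\qquad t\ge1. \tag{5.4}$$
If $E_0\tau_\infty$ were finite, the stopped martingale would be uniformly integrable and the left side would tend to zero. Thus $a_T\to\infty$.

On $B_{2t}$, the process $|X|$ stays above $\sqrt{td}$ throughout $[t,2t]$. In that region it is a Brownian motion with drift at most $(d-1)/(2\sqrt{td})$. By comparison with constant drift and scaling, the conditional probability of $B_{2t}$ given the past at time $t$ is, on $B_t$, at most
$$C(|Z_t|-\sqrt d)\le C(|X_t|^2-td)/t.$$
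Together with (5.4), this yields
$$TP_0(B_T)\le C,\qquad E_0(|X_T|^2;B_T)\le C. \tag{5.5}$$

On $B_T$ put $t_1=2|X_T|\sqrt{T/d}$, so that $t_1\ge2T$. For $t\ge t_1$, the event $\tau_T>t$ requires $|X_t-X_T|>\frac12t\sqrt{d/T}$. By a fourth moment bound, its conditional probability is at most $CT^2/t^2$. The conditional mean of $\tau_T-T$ on $B_T$ is therefore at most $t_1+CT\le C|X_T|^2$. It follows from (5.5) that
$$m_T=a_T+O(1). \tag{5.6}$$

We next estimate the yield. Fix $\eta\in(0,1/2)$. Consider a path in $B_T$ with $s=|Z_T|\ge R$, and an effect with $|\sqrt T\Delta-Z_T|\le s/4$. Rescale so that $T=1$, and project the future of $X$ on the direction of $Z_T$. The projection starts at $s$ and has drift at least $3s/4$. Its probability of ever reaching the line $t\sqrt d$ is at most
$$\exp\{-2(s-\sqrt d)(3s/4-\sqrt d)\},$$
which is below $\eta$ for large $R$. A change of measure at time $T$ and Lemma 2 give, for $R=R(\eta)$ large enough,
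$$\int P_\Delta(\tau_T=\infty)\,\nu(d\Delta)\ge(1-2\eta)\,c\,E_0(W_T;\ B_T,\ |Z_T|\ge R).$$

On $B_1$, we have $|Z_t|^2>d$ for $1\le t<\tau_\infty$, and $W$ vanishes at $\tau_\infty$. The martingale in Lemma 1 therefore gives
$$E_0(W_T;B_T)=E_0(W_1;B_1)+a_T-1.$$
By (5.5), the paths with $|Z_T|<R$ contribute at most $TP_0(B_T)\max_{s\le R}\omega(s)=O(1)$. The integrated yield is thus at least $(1-2\eta)c\{a_T-O(1)\}$. Divide by (5.6), and let $T\to\infty$ and then $\eta\to0$. □

### 5.2. Proof of Theorem 2

For a Brownian stopping time $\tau$, put
$$p_A(\Delta;\tau)=P_\Delta\{L_t(\Delta)\ge A\text{ for some }t\le\tau\}.$$

**LEMMA 3.** *As $A\to\infty$, uniformly over bounded stopping times,*
$$\int p_A(\Delta;\tau)\,\nu(d\Delta)\le\{c+o(1)\}E_0\tau.$$

The next lemma passes from the exponential family to Brownian motion without increasing the cost. For a sequence of replicates with partial sums $S_k$, put $\ell_k=\exp\{\Delta\cdot S_k-kK(\Delta)\}$.

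**LEMMA 4.** *Fix $\gamma>0$ and let $A=\log n$. For every bounded, possibly randomized stopping time $\tau$ of the replicates, there is a bounded Brownian stopping time $\tau'$, not depending on $\Delta$, such that $E_0\tau'\le E_0\tau$ and*
$$E_0(\ell_\tau;\ell_\tau>A)\le\{1+o(1)\}\,p_{A/2}(\Delta;\tau')+o(1/n).$$
*The error terms are uniform in $\tau$ and in $0<|\Delta|\le n^{-\gamma}$.*

*Reduction to testing.* Given a design with $\mathcal S\neq\emptyset$, take $k=\lceil N/\log n\rceil$ fresh replicates of one selected compound. Reject the global null if their sum has squared norm above $k\log n$. Do not reject if $\mathcal S$ is empty.

By Chebyshev's inequality the level tends to zero. Since $k|\Delta|^2\ge r(\beta)n^\beta$, the power is at least $P(\mathcal D)-o(1)$. It is therefore enough to prove the assertion for tests using at most $\{1+o(1)\}N$ replicates.

Let $D_n(\beta,v)$ be the Kullback–Leibler divergence of the null law of the data relative to the alternative law. If the test has level $\alpha_n\to0$ and type II error $\alpha_n'$, data processing gives $D_n\ge(1-\alpha_n)\log(1/\alpha_n')-o(1)$. Hence
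$$\liminf_nD_n(\beta,v)\ge q(\beta). \tag{5.7}$$

*Decomposition over compounds.* Related decompositions appear in Castro (2014) and Lee and Valiant (2021). Let $\tau_i$ be the number of replicates of compound $i$, and let $\ell^{(i)}$ be its likelihood ratio at $\tau_i$. The likelihood ratio of all the data is $\prod_i(1+U_i)$, where $U_i=\epsilon_n(\ell^{(i)}-1)$.

Under the global null, regard the complete replicate sequences of the other compounds as independent randomization. Then $\tau_i$ is a bounded stopping time for compound $i$. Consequently
$$E_0\ell^{(i)}=1,\qquad E_0(\ell^{(i)}-1-\log\ell^{(i)})=K(\Delta)E_0\tau_i,$$
and $D_n=\sum_iE_0\{U_i-\log(1+U_i)\}$.

Let $A=\log n$. When $\ell^{(i)}>A$, the quantity $U_i-\log(1+U_i)$ is at most $\epsilon_n\ell^{(i)}$. Otherwise, since $U_i\ge-1/2$ for large $n$, it is at most
$$U_i^2\le2A\epsilon_n^2(\ell^{(i)}-1-\log\ell^{(i)}).$$
The terms of the second kind contribute $O(A\epsilon_n^2N|\Delta|^2)=O(\epsilon_n\log^2n)=o(1)$ in total. Apply Lemma 4 with $\gamma=(1-\max I)/3$ to the terms of the first kind. Uniformly in $\beta$ and $v$,
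$$D_n(\beta,v)\le\{1+o(1)\}\,\epsilon_n\sum_ip_{A/2}(\Delta;\tau_i')+o(1). \tag{5.8}$$

*Integration along the curve.* On the curve, $\rho^2=r(\beta)n^\beta N^{-1}\log n$. For large $n$ this is increasing in $\beta$, and
$$\frac{\epsilon_n}{r(\beta)}=\frac{\log n}{N\rho^2},\qquad \frac{d\rho}\rho=\frac12\Big\{\log n+\frac{r'(\beta)}{r(\beta)}\Big\}d\beta.$$
By (5.8) and Lemma 3,
$$\int_V\int_I\frac{D_n(\beta,v)}{r(\beta)}\,d\beta\,dv\le\frac{1+o(1)}N\sum_i\int p_{A/2}(\Delta;\tau'_i)\,\nu(d\Delta)+o(1)\le\frac{c+o(1)}N\sum_iE_0\tau_i+o(1).$$
The right side is at most $c+o(1)$. Fatou's lemma and (5.7) complete the proof. □

### 5.3. Proof of Theorem 3

Let $y(\rho)=P_{\rho v}(\tau_T=\infty)$, which does not depend on $v\in V$. Constants may now depend on $T$.

**LEMMA 5.** *Apply step 2 of Procedure 1 to one compound, with $u=u_n\to\infty$ and no budget limit. Let $\kappa$ be the number of replicates used.*

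*(i) For large $n$, a null compound passes every stage with probability at most $2d\exp(-\frac14\log^2n)$. Moreover $\limsup E_0\kappa/u\le m_T$.*

*(ii) Let $\Delta_n\to0$ have direction in $V$, and let $y_n(u)$ be the probability that a signal passes every stage. If $\sqrt u|\Delta_n|\to\rho\in(0,\infty)$ with $\rho\ne\sqrt{d/T}$, then $\liminf y_n(u)\ge y(\rho)$. There is also a constant $\rho_0$ such that, for large $n$, $y_n(u)\ge1/2$ whenever $\sqrt u|\Delta_n|\ge\rho_0$.*

Since $N\ge n$ and $w$ has compact support in $(0,1)$, all values of $u$ in the procedure tend to infinity. Part (i) holds along every sequence of such values, and hence uniformly. In particular, the expected number of false positives is at most $2dn\exp(-\frac14\log^2n)\to0$.

First run the procedure without its halting provision. The costs of the $n$ compounds are then independent and identically distributed. Each is at most $3Tu\log^2n$, which is $o(N)$ uniformly. The expected total cost is at most
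$$n\int\lambda_n(\beta')\,u\,\{m_T+o(1)+3\epsilon_nT\log^2n\}\,d\beta'=\{1-T^{-1}+o(1)\}N.$$
Its variance is $o(N^2)$. The halting provision is therefore invoked with probability tending to zero.

Without halting, the number of selected signals is binomial with mean
$$Q_n=\frac{1-T^{-1}}{m_T}\int w(\beta')\,n^{\beta'-\beta}\,y_n(Nn^{-\beta'})\,d\beta'. \tag{5.9}$$
So $P(\mathcal D)\ge1-e^{-Q_n}-o(1)$.

Write $r_n=\epsilon_nN|\Delta_n|^2/\log n$, and substitute $\rho^2=u|\Delta_n|^2=r_nn^{\beta-\beta'}\log n$. Then
$$Q_n=\frac{(1-T^{-1})\,r_n}{m_T}\int w(\beta')\,y_n(u)\,2\rho^{-3}\,d\rho.$$
If $r<\infty$, then $\beta'\to\beta$ for every fixed $\rho$. Fatou's lemma and Lemma 5(ii) give $\liminf Q_n\ge c(T)\,r\,w(\beta)$.

If $r=\infty$, fix $R>0$ and restrict (5.9) to $1\le n^{\beta'-\beta}\le R\log n$. On this range $\rho^2\ge r_n/R\to\infty$, so $y_n\ge1/2$. This gives $\liminf Q_n\ge(1-T^{-1})w(\beta)R/(2m_T)$. Since $R$ is arbitrary, $Q_n\to\infty$. □

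## 6. Proofs of Other Results

### 6.1. Proof of Lemma 1

Put $f(s)=s^{d-1}e^{-s^2/2}$ and $\chi(s)=s^2-d$. For a radial profile $\phi$, with $s=|x|/\sqrt t$,
$$(\partial_t+\tfrac12\nabla^2)\{t\,\phi(s)\}=\phi+\frac{(f\phi')'}{2f}=:\mathcal L\phi.$$
Direct calculation gives $\mathcal L\chi=0$ and $(sf)'=-f\chi$.

For $s>\sqrt d$, formula (5.1) says that $\omega=\chi\zeta$, where $f\chi^2\zeta'=2\{(d/e)^{d/2}-sf\}$. Therefore
$$\mathcal L\omega=\frac{(f\chi^2\zeta')'}{2f\chi}=1.$$
Also $\omega(\sqrt d)=\omega'(\sqrt d)=0$. On $t>0$, the function $t\,\omega(|x|/\sqrt t)$ is thus continuously differentiable with locally bounded second derivatives. It is smooth away from the surface $|x|^2=td$, where $X$ spends no time. Itô's formula applies after mollification, and shows that the process in the lemma is a local martingale.

As $s\to\infty$, (5.1) gives
$$\omega(s)\sim2(d/e)^{d/2}s^{-d-2}e^{s^2/2},\qquad f(s)\omega'(s)\to0. \tag{6.1}$$
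Integrating $f\mathcal L\omega=f$ over $(\sqrt d,\infty)$ then gives $E_0\omega(|Z_1|)=P_0(|Z_1|^2>d)$. So the local martingale has mean zero at every $t>0$. It is bounded below on compact intervals. It is therefore a supermartingale with constant mean, and hence a martingale.

For the last assertion, apply optional stopping at $\tau\vee t$, let $t\downarrow0$ and use Fatou's lemma. □

### 6.2. Proof of Lemma 2

In setting (B), $\nu(d\Delta)=\Gamma(d/2)\pi^{-d/2}|\Delta|^{-d-2}d\Delta$. Put $s=|z|$, and write the integrand as $e^{s^2/2}e^{-|\Delta-z|^2/2}$. By dominated convergence, the integral over the ball is asymptotic to
$$2^{d/2}\Gamma(d/2)\,s^{-d-2}e^{s^2/2}.$$
By (6.1), this is asymptotic to $c_d\,\omega(s)$.

For (5.2), scaling reduces us to $t=1$ and $X_1=z$. The set $\{\Delta:L_1(\Delta)>A\}$ is empty unless $s^2>2\log A$, so we may take $s$ large. For $A\ge e$, this set lies in $\{|\Delta|>1/s\}$, which has $\nu$-measure $s^2$. Its part outside the ball contributes at most $s^2e^{15s^2/32}=o\{\omega(s)\}$. This proves (5.2).

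In setting (A), $\nu$ is twice the measure of setting (B) with $d=1$, restricted to $\Delta>0$. Both statements follow with $c=2c_1$. □

### 6.3. Proof of Lemma 3

Under $P_\Delta$, the process $1/L_t$ is a non-negative martingale. Once $L_t$ has reached $A$, its conditional probability of ever falling to $\sqrt A$ is at most $A^{-1/2}$. Hence
$$(1-A^{-1/2})\,p_A(\Delta;\tau)\le P_\Delta(L_\tau>\sqrt A)=E_0(L_\tau;L_\tau>\sqrt A).$$
Integrate with respect to $\nu$, and apply (5.2) and Lemma 1. □

### 6.4. Proof of Lemma 4

We use the following result of Bonis (2020). For i.i.d. vectors with mean zero, identity covariance and finite fourth moment, the quadratic Wasserstein distance between the law of $S_b/\sqrt b$ and the standard normal law is at most $C/\sqrt b$.

*The coupling.* Let $b=\lceil n^{\gamma/2}\rceil$. Divide the replicates into consecutive blocks of length $b$, numbered from 0. Under $P_0$, generate block 0 independently of the Brownian motion. For $j\ge1$, generate block $j$ from the increment $X_{jb}-X_{(j-1)b}$ and an independent uniform variable, using the optimal coupling of the block sum with the increment. The replicates are then i.i.d. with law $F_0$. The differences $G_j$ between block sums and increments are i.i.d. and centred, with $E_0|G_j|^2\le C$.

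Include block 0, the uniform variables and the original randomization in the Brownian filtration at time zero. The first $(j+1)b$ replicates are then known at Brownian time $jb$. Let $\tau'=jb$ for the least $j\ge0$ with $\tau\le(j+1)b$. This is a bounded Brownian stopping time, and $\tau'\le\tau$.

*Comparison of likelihood ratios.* Fix $\Delta$. Let $M=\lceil\log^2n/(b|\Delta|^2)\rceil$ and $k_*=(M+1)b$, so that $k_*|\Delta|^2\sim\log^2n$. Let $\mathcal G$ be the event that
$$|\log\ell_k-\log L_{jb}|\le1/\log n\quad\text{whenever }0\le j\le M\text{ and }jb\le k\le(j+1)b.$$
We claim that $P_0(\mathcal G^c)\le\exp(-\log^3n)$ for large $n$. The difference of the logarithms equals
$$\Delta\cdot S_b+\Delta\cdot(S_k-S_{(j+1)b})+\Delta\cdot\sum_{l=1}^jG_l-\{kK(\Delta)-jb|\Delta|^2/2\}.$$

The last term is $O(k_*|\Delta|^3+b|\Delta|^2)=o(1/\log n)$.

Each of the first two terms involves at most $b$ replicates. A Chernoff bound with parameter $(|\Delta|\sqrt b)^{-1}$ shows that its absolute value exceeds $1/(4\log n)$ with probability at most $C\exp\{-1/(4|\Delta|\sqrt b\log n)\}$. We have $b\le2|\Delta|^{-1/2}$, and there are at most $|\Delta|^{-3}$ such terms. Their total failure probability is at most $\exp(-|\Delta|^{-1/2})\le\exp(-n^{\gamma/2})$.

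For the third term, $|G_1|/\sqrt b$ has bounded exponential moments of any fixed order when $b$ is large. The Cauchy–Schwarz inequality gives
$$E_0\big(|G_1|^2e^{|G_1|/\sqrt b}\big)\le\big(E_0|G_1|^2\big)^{1/2}\big\{E_0\big(|G_1|^2e^{2|G_1|/\sqrt b}\big)\big\}^{1/2}\le C\sqrt b.$$
Take $a=\log^5n$, so that $a|\Delta|\le b^{-1/2}$. Since $e^x\le1+x+x^2e^{|x|}$,
$$E_0\exp(\pm a\Delta\cdot G_1)\le\exp(Ca^2|\Delta|^2\sqrt b).$$
Now $Ma^2|\Delta|^2\sqrt b\to0$. By Doob's inequality, the third term exceeds $1/(4\log n)$ in absolute value for some $j\le M$ with probability at most $C\exp(-\frac14\log^4n)$. The claim follows.

*Change of measure.* Let $\mathcal E=\{\max_{k\le\tau\wedge k_*}\ell_k>A\}$. If $\ell_\tau>A$, then either $\mathcal E$ occurs or $\ell_{k_*}\le A$. Computing the probabilities of these events under $F_\Delta$ gives
$$E_0(\ell_\tau;\ell_\tau>A)\le E_0(\ell_{k_*};\mathcal E\cap\mathcal G)+E_0(\ell_{k_*};\mathcal G^c)+E_0(\ell_{k_*};\ell_{k_*}\le A).$$
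Since $E_0\ell_{k_*}^2=\exp[\{1+o(1)\}\log^2n]$, the second term is $o(1/n)$ by Cauchy–Schwarz. The third is at most
$$\sqrt A\,E_0\ell_{k_*}^{1/2}=\exp[-\{1/8+o(1)\}\log^2n]=o(1/n).$$

On $\mathcal E\cap\mathcal G$, take $k\le\tau\wedge k_*$ with $\ell_k>A$, and the least $j\ge0$ with $k\le(j+1)b$. Then $jb\le\tau'\wedge Mb$ and $L_{jb}\ge A/2$. Also $\ell_{k_*}\le e^{1/\log n}L_{Mb}$. The first term is therefore at most $e^{1/\log n}p_{A/2}(\Delta;\tau')$. □

### 6.5. Proof of Lemma 5

A compound passes a stage with $k$ replicates exactly when $\psi(S_k)/\sqrt u>g_T(k/u)$.

*Part (i).* Passing requires some coordinate of $S_k$ to exceed $k/\sqrt{Tu}$ in absolute value. For large $u$, a Chernoff bound shows that this has null probability at most $2d\exp\{-k/(4Tu)\}$. The first assertion follows because $k_J\ge Tu\log^2n$.

For $t>1$, the event $\kappa>ut$ requires passing all stages with $k_j\le ut$. The points $k_j/u$ become dense in $[1,t]$. By Donsker's theorem,
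$$\limsup P_0(\kappa>ut)\le P_0\{\psi(X_s)\ge g_T(s)\text{ for }1\le s\le t\}=P_0(\tau_T>t).$$
The equality holds because $\psi(X)$ crosses the Lipschitz boundary immediately after touching it, and $\psi(X_t)$ has a density.

For $t\ge2$, one of the passed stages has $k_j\ge ut/2$. Thus $P_0(\kappa>ut)\le2d\,e^{-t/(8T)}$. Integrating over $t$ with this domination gives $\limsup E_0\kappa/u\le m_T$.

*Part (ii).* A signal replicate has mean $\nabla K(\Delta_n)=\Delta_n+O(|\Delta_n|^2)$, covariance tending to the identity, and bounded fourth moment. The Hájek–Rényi inequality gives, for $R\ge1$ and $x>0$,
$$P_{\Delta_n}\Big\{\sup_{k\ge Ru}\sqrt u\,|S_k/k-\nabla K(\Delta_n)|>x\Big\}\le\frac C{Rx^2}. \tag{6.2}$$

If $\rho<\sqrt{d/T}$, then $y(\rho)=0$ by the strong law. Suppose $\rho>\sqrt{d/T}$, and pass to a subsequence along which $\sqrt u\Delta_n\to\rho v$. The rescaled walk converges on compact intervals to Brownian motion with drift $\rho v$.

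Staying strictly above $g_T$ on $[1,R]$ is an open event whose limiting probability is at least $y(\rho)$. For $R\ge T$, apply (6.2) with $x=(\rho-\sqrt{d/T})/2$. The chance of failing at a later stage is at most $C/(Rx^2)$. Letting $R\to\infty$ proves the first assertion.

Finally, $g_T(t)\le t\sqrt d$ for $t\ge1$. Applying (6.2) with $R=1$ and $x=\rho_0/2$ proves the second assertion for large $\rho_0$. □
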